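# Image Reconstruction from One-Bit Samples of the Discrete Fourier Transform with Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $M\times M$ image is observed through the signs of the real part of its $N\times N$ discrete Fourier transform (DFT), after i.i.d. noise has been added. Goyal and Kumar obtained a mean squared error (MSE) of $O(M^2/N^2)$ for a known noise distribution and left the unknown case open. We treat this case, up to a gain and the pixel at the origin, neither of which is identifiable.

First, one singular vector of a matrix built from the bits has MSE $O(N^{-2})$, with an image-dependent constant. This holds for almost every image with $M\ge8$, and for every noise distribution under which the comparator threshold can fall strictly inside the range of the transform. Second, suppose the pixels lie in $[1,255]$ and the unknown noise has an analytic density covering the dynamic range $A$. Then a linear programming method has MSE $O(A^2(M^2+\log^7N)/N^2)$, uniformly in the image and its size. Third, suppose the noise density is bounded, and is bounded below only near zero. Shifting the image in its zero-padded frame then permits recovery of every image from polynomially many bits. The required shift is exactly half the image width for symmetric noise, and the full width for general noise.

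## I. Introduction

Curtis, Oppenheim, and Lim showed that the sign of the real part of the Fourier transform determines most images up to scale [2]. Logan proved a related theorem for the zero crossings of signals that occupy less than an octave, with certain exceptions [3]. Both are uniqueness theorems for exact, noiseless sign data.

Noise of known distribution makes the signs carry amplitude information. Masry used this for reconstruction from one-bit samples [4]. Kumar and Prabhakaran obtained an MSE inversely proportional to the oversampling ratio for bandlimited signals [5]. Goyal and Kumar carried this approach over to the DFT of an image [1]. Their iteration evaluates the noise distribution function at every step, and they named unknown distributions as a direction for future work. Wang, Ishwar, and Saligrama allow unknown bounded noise, but they add a dither of known law that spans both signal and noise [6].

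With an unknown noise law, the mean of the bits is an unknown increasing function of the transform. Such models have been treated by rank methods [7] and by least squares [8]. Those guarantees require continuously distributed or Gaussian measurement vectors, whereas the rows of the DFT are deterministic and lie on a two-dimensional surface. Doğançay compensates an unknown nonlinearity by minimizing out-of-band energy [9]. To our knowledge, no error bound was available for the model of [1] with unknown noise.

In this work we give two algorithms and three guarantees.

- **Arbitrary noise (Theorem 1).** Algorithm 1 has no tuning parameter and attains MSE $O(N^{-2})$ for almost every image with $M\ge8$. The noise may be biased, discrete, heavy-tailed, or absent, provided the threshold can fall inside the signal range. The constant depends on the image.
- **The known-noise bound (Theorem 2).** For pixels in $[1,255]$ and analytic noise covering the dynamic range, Algorithm 2 matches the bound of [1] in both $M$ and $N$ whenever $\log^7N\le M^2$.
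- **No dither (Theorem 3).** For shifted images and a bounded noise density that is bounded below near zero, we find the exact shift at which every image becomes recoverable. The constants are polynomial in the signal-to-noise ratio.

Algorithm 1 is related to annihilating filters for curves [10], [11] and to the recovery of algebraic shapes from moments [12]. Those methods use identities for a single sharp edge. Ours uses a Jacobian identity that holds for all level sets at once. The connection between Jacobians and reducible level curves is classical [13]. Algorithm 2 uses the ranking idea of [7], and its last step is one iteration of the map in [1]. Lemma 5 makes quantitative the classical proof that a spectral gap forces sign changes; see [14].

**Paper outline:** Section II gives the model and Section III the algorithms. The error bounds are proved in Section IV, and Section V concludes. The analytic and algebraic lemmas are in the Appendix.

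**Notation:** Integrals over the torus and the norm $\|\cdot\|_2$ use normalized measure, as do norms on the sampling grid. We write $\{g,h\}=\partial_1g\,\partial_2h-\partial_2g\,\partial_1h$. Trigonometric polynomials are identified with Laurent polynomials in $e^{it_1},e^{it_2}$. The positive constants $c,C$ are absolute unless a dependence is indicated. We use the classical inequalities and approximation theorems of Bernstein, Markov, and Jackson [15].

## II. Signal and sampling model

Let $m=M-1\ge1$. The image has pixels $x[n]\in[0,255]$ for $n\in\{0,\dots,m\}^2$. It is placed in an $N\times N$ frame of zeros, with an integer shift $a\ge0$ along the first axis. Put $b=a+m$ and assume $N>2b$. The model of [1] is $a=0$.

The real part of the DFT is the restriction to $\Gamma=\frac{2\pi}{N}\{0,\dots,N-1\}^2$ of
$$
f(t)=f_x(t)=\sum_n x[n]\cos\big((n_1+a)t_1+n_2t_2\big).
$$
Let $A$ be a known bound on $\|f\|_\infty=\sum_nx[n]$. One can always take $A=255M^2$. We record
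$$
y(t)=\mathbb 1\big(f(t)+w_t>0\big)-\tfrac12,\qquad t\in\Gamma,
$$
where the $w_t$ are i.i.d. and include any dither. Let $\nu$ be the unknown law of the threshold $-w_t$, and put $\phi(v)=\nu((-\infty,v))-\frac12$. Then $\mathbb Ey=q:=\phi\circ f$.

Multiplying the image and the noise by the same positive number leaves the bits unchanged. If $a=0$, a change in $x[0,0]$ can also be absorbed by the noise. Let $\mathcal I$ be the set of all pixels, with the origin removed if $a=0$. We measure the error of an estimate $z\in\mathbb R^{\mathcal I}$ by
$$
\operatorname{err}(z)^2=\min_{c\in\mathbb R}\sum_{n\in\mathcal I}(cz[n]-x[n])^2 .
$$
Up to a constant factor and these two ambiguities, this is the error used in [1]. It never exceeds $\|x\|_F^2\le A^2$.

Let $V=\{f_z:z\in\mathbb R^{\mathcal I}\}$, so that $\|f_z\|_2=|z|/\sqrt2$. Put $A_0=\sum_{n\in\mathcal I}x[n]$, which we may assume positive, and
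$$
F=f_{x|_{\mathcal I}}/A_0\in V .
$$
Then $F(0)=\|F\|_\infty=1$.

Only Algorithm 2 uses the following assumptions. The parameters $\sigma>0$ and $\theta\in(0,1)$ are known, but the law is not.

**Assumption 1.** The noise has a density that is at most $1/(\theta\sigma)$ everywhere and at least $\theta/\sigma$ on $[-\sigma,\sigma]$.

**Assumption 2.** The function $\phi$ extends holomorphically from $[-A,A]$ to its complex $\theta\sigma$-neighborhood, with $|\phi|\le2$ there.

Assumption 2 holds whenever the noise contains an independent Gaussian component of standard deviation at least $\theta\sigma$, whatever the remaining component is.

## III. Proposed signal reconstruction algorithms

### A. Using the level curves of the mean

Whatever $\phi$ is, $q$ is constant along the level curves of $f$. Hence $\int q\,\{f,h\}=0$ for every smooth $h$. These equations are linear in $f$, and $q$ can be replaced in them by the bits.

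**Algorithm 1** (for $a=0$).

1. Compute $Y[l]=N^{-2}\sum_{t\in\Gamma}y(t)e^{il\cdot t}$.
2. For $|l|_\infty\le2m$ and $n\in\mathcal I$, set
$$\mathbf B[l,n]=(n_1l_2-n_2l_1)\big(Y[l+n]-Y[l-n]\big).$$
3. Output a real unit vector $z$ minimizing $|\mathbf Bz|$.

### B. Using the order of the samples

Let $\Lambda_0=2+A/\sigma$. Define a rate $\varrho$ and a degree $j$ by
$$
\begin{aligned}
\varrho&=(b^2N^{-2}\log N)^{1/4},& j&=\lceil1/\varrho\rceil &&\text{under Assumption 1 alone},\\
\varrho&=bN^{-1}\log^{3/2}N,& j&=\lceil4\theta^{-1}\Lambda_0\log N\rceil &&\text{under Assumptions 1 and 2}.
\end{aligned}\tag{1}
$$
Let $\mathcal K$ be the product de la Vallée Poussin kernel, whose Fourier coefficients are $\prod_{i=1}^2\min\{1,(2-|l_i|/(jb))_+\}$. Let $P$ be the orthogonal projection of $\ell^2(\Gamma)$ onto $V$. We take $\Sigma=\{1\}$, except that $\Sigma=\{\pm1\}$ in the symmetric case of Theorem 3.

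**Algorithm 2.**

1. Compute $\hat q(t)=N^{-2}\sum_{s\in\Gamma}y(s)\mathcal K(t-s)$.
2. Find the least $e\ge0$ for which there is $z\in\mathbb R^{\mathcal I}$ with $z\ge0$, $\sum z[n]=1$, and
$$
\varsigma f_z(s)\le\varsigma'f_z(t)\quad\text{whenever}\quad \varsigma\hat q(s)+e<\varsigma'\hat q(t),
$$
where $s,t\in\Gamma$ and $\varsigma,\varsigma'\in\Sigma$. Call such a $z$ the *pilot*, and put $g=f_z$.
3. Find a polynomial $\hat\psi$ of degree at most $j$ minimizing $\max_\Gamma|\hat\psi(g)-\hat q|$.
4. Output the pixel coefficients of $\hat h=\hat\psi'(0)\,g+P\big(y-\hat\psi(g)\big)$.

Step 2 is a bisection over $O(N^4)$ values of $e$, with one linear program for each trial. Step 3 is also a linear program. Note that $g(0)=\|g\|_\infty=1$.

## IV. Theoretical results on the error in reconstruction

### A. Error bound for Algorithm 1

**Theorem 1.** Let $a=0$ and $I=(\min f,\max f)$. Let $z$ be the output of Algorithm 1.

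(a) For $M\ge8$ there is a proper algebraic set $\mathcal Z$ of images with the following property. If $x\notin\mathcal Z$ and $K\subset I$ is compact, then for every noise law with $\nu(K)>0$,
$$
\mathbb E\operatorname{err}(z)^2\le\frac{C(x,K)}{\nu(K)^2N^2}.
$$

(b) If $x[m,0]\,x[0,m]\neq0$ and the support of $\nu$ has infinitely many points in $I$, then $\mathbb E\operatorname{err}(z)^2\le C(x,\nu)/N^2$.

Part (a) covers every law with $\nu(I)>0$, including zero noise when $f$ changes sign. If $\nu(I)=0$, then $q$ is constant almost everywhere.

*Proof.* Let $W$ be the space of real trigonometric polynomials of degree at most $2m$ in each variable. Define operators from $V$ to $W$ by
$$
\langle\hat Bg,h\rangle=\frac1{N^2}\sum_\Gamma y\,\{g,h\},\quad
\langle Bg,h\rangle=\int q\,\{g,h\},\quad
\langle B_\lambda g,h\rangle=\int_{f>\lambda}\{g,h\}.
$$
Expanding in exponentials gives $\|\hat Bf_z\|_2=\frac12|\mathbf Bz|$. Since $\int\{g,h\}=0$, we also have $B=\int B_\lambda\,d\nu(\lambda)$.

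*Sampling error.* Each $Y[l]$ has variance at most $1/(4N^2)$. On any line parallel to an axis, $f$ has at most $2m$ monotone pieces per period. So for $|l|_\infty\le3m$, the function $qe^{il\cdot t}$ has variation at most $CM$ on that line. Comparing sums with integrals one variable at a time gives $|\mathbb EY[l]-\int qe^{il\cdot t}|\le CM/N$. The matrix $\mathbf B$ has $O(M^4)$ entries with weights $O(M^2)$. Hence, for every noise law,
$$
\mathbb E\|\hat B-B\|^2\le CM^{10}/N^2. \tag{2}
$$

*Positivity.* The level sets of $f$ have measure zero, so $B_\lambda$ is continuous in $\lambda$. The function $f$ has finitely many critical values. At a regular value, Stokes' formula gives
$$
\langle B_\lambda g,h\rangle=\frac1{4\pi^2}\int_{f=\lambda}\frac{h\,\{f,g\}}{|\nabla f|}\,d\ell. \tag{3}
$$
Thus $B_\lambda F=0$ for all $\lambda$, and $BF=0$.

The function $h=\{f,g\}$ belongs to $W$. Put $Q_\lambda(g)=\langle B_\lambda g,\{f,g\}\rangle$. By (3) and continuity, $Q_\lambda(g)\ge0$ for all $\lambda$. Moreover, $Q_\lambda(g)=0$ forces $\{f,g\}=0$ on every arc of $\{f=\lambda\}$ where $\nabla f\ne0$. For critical $\lambda$, this follows by continuing the arc to nearby regular levels.

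*The gap in case (a).* Let $\mathcal Z$ be the set in Lemma 3, and let $\lambda\in I$. The level set $\{f=\lambda\}$ disconnects the torus, so it is infinite. Since $f-\lambda$ is irreducible, it has finitely many singular points, and so the level set contains a regular arc.

Suppose $Q_\lambda(g)=0$. Then $g$ equals a constant $c$ on this arc, so $f-\lambda$ divides $g-c$. The exponents of $f-\lambda$ reach both $m$ and $-m$ in each variable. The quotient is therefore constant, and $g\in\mathbb RF$.

By compactness, $Q_\lambda(g)\ge c(x,K)\|g\|_2^2$ for all $\lambda\in K$ and $g\perp F$. On the other hand,
$$
\int Q_\lambda(g)\,d\nu=\langle Bg,\{f,g\}\rangle\le C(x)\|Bg\|_2\|g\|_2.
$$
It follows that
$$
\|Bg\|_2\ge\mu\|g\|_2\qquad(g\perp F), \tag{4}
$$
with $\mu=c(x,K)\nu(K)$.

*The gap in case (b).* If $Bg=0$, then $Q_\lambda(g)=0$ on the support of $\nu$. So $\{f,g\}$ shares a nontrivial factor with infinitely many of the pairwise coprime polynomials $f-\lambda$. Hence $\{f,g\}=0$. After the rescaling $t\mapsto t/m$, Lemma 2 gives $g\in\mathbb RF$. Thus (4) holds with some $\mu(x,\nu)>0$.

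*Conclusion.* Let $\hat g=f_z/\|f_z\|_2$, and let $\alpha$ be its angle with the line $\mathbb RF$. By minimality and $BF=0$, we have $\|\hat B\hat g\|_2\le\|\hat B-B\|$. Therefore
$$
\mu\sin\alpha\le\|B\hat g\|_2\le2\|\hat B-B\|.
$$
Since $\operatorname{err}(z)\le\|x\|_F\sin\alpha$, the theorem follows from (2). ∎

### B. Error bound for Algorithm 2

In Theorems 2 and 3, the bounds for the pilot follow from $\operatorname{err}\le A$ unless $\Lambda_0\varrho\le c_\theta$, where $c_\theta$ is a small constant. We therefore assume this inequality. It implies $N\ge3jb$.

**Lemma 1.** Under either set of assumptions in (1), the quantity $e_0=\max_\Gamma|\hat q-q|$ is at most $C_\theta\Lambda_0\varrho$ with probability at least $1-N^{-2}$. Put
$$
\kappa=\frac{4\sigma e_0}{\theta A_0}+\frac{6\pi b}N .
$$
If $|f|\le\sigma$ at the grid points nearest to $s$ and $t$, then the pilot satisfies
$$
\varsigma F(s)+\kappa\le\varsigma'F(t)\ \Longrightarrow\ \varsigma g(s)\le\varsigma'g(t)+\kappa\qquad(\varsigma,\varsigma'\in\Sigma). \tag{5}
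$$

*Proof.* Since $N\ge3jb$, discrete convolution with $\mathcal K$ reproduces $p(f)$ for every polynomial $p$ of degree at most $j$. Writing $\mathcal K$ in terms of Fejér kernels shows that $|\mathcal K|$ has grid mean at most $9$ and maximum $9(jb)^2$. Hoeffding's inequality and a union bound give, with the stated probability,
$$
e_0\le10E_j+Cjb\sqrt{\log N}/N .
$$
Here $E_j$ is the error of the best approximation of $\phi$ on $[-A,A]$ by a polynomial of degree $j$.

Under Assumption 1, Jackson's theorem gives $E_j\le CA/(\theta\sigma j)$. Under Assumption 2, the $i$th Chebyshev coefficient of $\phi$ is at most $4(1+\theta/\Lambda_0)^{-i}$ in modulus, so $E_j\le C_\theta\Lambda_0N^{-2}$. The bound on $e_0$ follows from (1).

The function $\phi$ is nondecreasing, and it is odd when $\Sigma=\{\pm1\}$. Hence $x|_{\mathcal I}/A_0$ is feasible in Step 2 with tolerance $2e_0$, and so $e\le2e_0$.

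Moving to the nearest grid point changes $F$ and $g$ by at most $2\pi b/N$. Under the premise of (5), the signed values of $f$ at the two grid points differ by more than $4\sigma e_0/\theta$. Those of $q$ then differ by more than $4e_0$, and those of $\hat q$ by more than $e$. So Step 2 imposes the corresponding constraint, and (5) follows. ∎

**Theorem 2.** Let $a=0$, let all pixels lie in $[1,255]$, and let $\sigma=A=255M^2$. Under Assumptions 1 and 2, the output of Algorithm 2 satisfies
$$
\mathbb E\operatorname{err}^2\le C_\theta\,A^2\,\frac{M^2+\log^7N}{N^2}.
$$
Under Assumption 1 alone, the pilot satisfies $\mathbb E\operatorname{err}^2\le C_\theta A^2M\sqrt{\log N}/N$. The constant $C_\theta$ depends only on $\theta$.

For comparison, the known-noise bound of [1] is $M^2/(2\varphi_{\min}^2N^2)$, where $\varphi_{\min}\le1/(2A)$ is the least value of the noise density on $[-A,A]$. Least squares on unquantized samples with noise level $A$ also has error of order $A^2M^2/N^2$.

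*Proof.* Constants in this proof depend on $\theta$. The exceptional event of Lemma 1 contributes at most $A^2/N^2$, so we work outside it. We have $A_0\ge cA$ and $|f|\le\sigma$ everywhere. Thus (5) holds for all $s,t$, with $\kappa\le C\varrho$. Lemma 4 gives
$$
\|g-F\|_\infty\le C\varrho, \tag{6}
$$
which proves the bound for the pilot.

Now let Assumption 2 hold. Since $\operatorname{err}^2\le A^2/M^2$, we may assume that $N\ge M^2$ and that $N$ exceeds a large constant. Then $j\le C\log N$ and $j^2\varrho$ is small. In particular Lemma 1 applies.

Put $\psi(v)=\phi(x[0,0]+A_0v)$, so that $q=\psi(F)$. On $[-1,1]$ we have $c\le\psi'\le C$ and $|\psi''|\le C$. Truncating the Chebyshev series of $\phi$ gives a polynomial $\psi_j$ of degree at most $j$ with
$$
|\psi-\psi_j|+|\psi'-\psi_j'|\le C/N\quad\text{on }[-1,1].
$$
By (6), $|\psi_j(g)-\hat q|\le C\varrho$ on $\Gamma$. Hence $d=\hat\psi-\psi_j$ satisfies $|d|\le C\varrho$ on $g(\Gamma)$.

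The function $g$ has mean zero and $g(0)=1$, so $J=[\min_\Gamma g,1]$ contains $[0,1]$. The set $g(\Gamma)$ is $(2\pi M/N)$-dense in $J$. Markov's inequality gives $\|d'\|_J\le2j^2\|d\|_J$ for the supremum norms on $J$. Therefore
$$
\|d\|_J\le C\varrho+(4\pi Mj^2/N)\|d\|_J .
$$
It follows that $\|d\|_J\le C\varrho$ and $\|d'\|_J\le Cj^2\varrho$. In particular, $\hat c=\hat\psi'(0)$ satisfies $|\hat c-\psi'(0)|\le Cj^2\varrho$ and $\hat c\ge c$.

Since $P$ annihilates constants,
$$
\begin{aligned}
\hat h-\hat cF={}&P(y-q)+P\big[\psi(F)-\psi(g)-\hat c(F-g)\big]\\
&+P\big[(\psi-\psi_j)(g)\big]-P\big[d(g)-d(0)\big].
\end{aligned}
$$
Each bracket is bounded pointwise by $Cj^2\varrho(|F|+\varrho)+C/N$. Parseval's identity gives $\|F\|_2\le C/M$. So the last three terms have total norm at most
$$
Cj^2\varrho(M^{-1}+\varrho)+C/N\le C(\log^{7/2}N+M)/N,
$$
where we used $M\le\sqrt N$. Finally, $\mathbb E\|P(y-q)\|_2^2\le M^2/(4N^2)$ and $\operatorname{err}\le\sqrt2A_0\|\hat h-\hat cF\|_2/\hat c$. ∎

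### C. The use of a shift in place of dither

Theorem 2, like [1], needs noise that covers the dynamic range. A shift removes this requirement and also allows zero pixels. Let $k=3$ if the noise is known to be symmetric about $0$, and let $k=2$ otherwise. The condition $b<ka$ means $a\ge M/2$ in the first case and $a\ge M$ in the second.

**Theorem 3.** Let $a\ge1$, and let $\sigma,A>0$ be arbitrary.

(a) Suppose $b<ka$, and put $\Lambda=\Lambda_0+(a/b-1/k)^{-1}$. Under either set of assumptions in (1), for every image with $\sum x[n]\le A$, the pilot satisfies
$$
\mathbb E\operatorname{err}^2\le C_\theta\,\Lambda^C\sigma^2\varrho^2 .
$$
Under Assumptions 1 and 2, this is $C_\theta\Lambda^C\sigma^2b^2N^{-2}\log^3N$.

(b) Suppose $b\ge ka$. Then there are two non-proportional images with pixel sums at most $A$, and two noise laws, that produce identically distributed bits for every $N$. Both laws satisfy Assumption 1 with $\theta=1/5$. They are symmetric if $k=3$, and they satisfy Assumption 2 if $A\le\sigma$.

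*Proof.* (a) We may assume that $\Lambda\varrho$ is small, since otherwise $\operatorname{err}\le A$ suffices. Put $\tau=1/(2\Lambda)$. Then $2\pi b/N\le\tau$, so (5) holds whenever $|F(s)|,|F(t)|\le\tau$. After the rescaling $t\mapsto t/b$, Lemma 7 applies with $\epsilon=1/\Lambda$. Outside the exceptional event of Lemma 1 it gives
$$
\operatorname{err}\le\sqrt2A_0\min_\pm\|g\mp F\|_\infty\le\Lambda^CA_0\kappa\le C_\theta\Lambda^{C}\sigma\varrho .
$$
The exceptional event contributes at most $A^2/N^2$ to the MSE.

(b) Let $c=\min(1,\sigma,A/2)$ and $p(v)=v+\eta cT_k(v/c)$, where $T_k$ is the Chebyshev polynomial and $\eta>0$ is small. Since $ka\le b$, both
$$
f=c\cos at_1\qquad\text{and}\qquad p(f)=c\cos at_1+\eta c\cos kat_1
$$
come from admissible images.

Let $w$ be uniform on $[-2\sigma,2\sigma]$, and put $w'=-p(-w)$. For small $\eta$, the polynomial $p$ is close to the identity on the complex disc of radius $3\sigma$. So it is increasing on $[-2\sigma,2\sigma]$, and both laws satisfy the stated assumptions. It is odd if $k=3$. Finally, $f+w>0$ if and only if $p(f)+w'>0$. ∎

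For $a=0$ and $M\ge4$, the same example with frequencies $1$ and $3$ shows that Theorems 1 and 2 need some restriction on the image.

## V. Conclusions

The rate $N^{-2}$ for one-bit DFT samples does not require knowledge of the noise. For almost every image with $M\ge8$, it is attained under every law that puts threshold mass inside the signal range. For pixels in $[1,255]$ and analytic noise covering the dynamic range, the dependence on image size in [1] is retained as well, up to an additive logarithmic term. A shift of the image gives uniform recovery without dither, at the exact thresholds of Theorem 3.

The constants in Theorems 1 and 2 come from compactness and are not explicit, and we report no simulations. The growth of the constant in Theorem 1 with $M$ remains to be determined.

## Appendix

### A. Proof of lemmas for Algorithm 1

**Lemma 2.** Let $X$ be a finite positive measure on $[0,1]^2$ whose support contains $(1,0)$ and $(0,1)$. Put $f(t)=\int\cos(\xi\cdot t)\,dX(\xi)$. Let $u$ be bounded on $\mathbb R^2$, with spectrum in $[0,1]^2\cup[-1,0]^2$. If $\{f,u\}=0$, then $u=c_0+c_1f$ for some constants $c_0,c_1$.

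*Proof.* Both functions extend to entire functions, and $\{f,u\}=0$ on $\mathbb C^2$. For $y_1,y_2\ge0$, put
$$
Z_\pm=\int e^{\pm(y_1\xi_1-y_2\xi_2)}\,dX .
$$
Fix $y_1>0$. As a function of $y_2$, the difference $Z_+-Z_-$ is positive at $0$, has negative derivative, and tends to $-\infty$. So there is a smooth function $y_2(y_1)$ along which $Z_+=Z_-=:Z$.

The support assumption gives, as $y_1\to\infty$,
$$
\max(y_1,y_2)-o(y_1+y_2)\le\log Z\le\min(y_1,y_2)+O(1).
$$
Hence $y_2\sim y_1\sim\log Z$. The two tilted probability measures therefore concentrate at $(1,0)$ and $(0,1)$ respectively. With $t(\zeta)=(\pi+\zeta-iy_1,\,iy_2)$, it follows that
$$
2f(t(\zeta))/Z\to1-e^{i\zeta}\quad\text{uniformly for }|\zeta|\le1 .
$$

By Rouché's theorem, for large $y_1$ and $|v|<Z/10$, the equation $f(t(\zeta))=v$ has exactly one solution in $|\zeta|<1$, and it is simple. Let $\beta(y_1,v)$ be the value of $u$ at this solution. It is holomorphic in $v$ and smooth in $y_1$.

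At these points $\nabla f\ne0$, so $u$ is constant along the level curves of $f$. Thus $\beta$ does not depend on $y_1$, and it defines an entire function of $v$. The spectrum of $u$ gives
$$
|\beta(v)|\le C\|u\|_\infty e^{\max(y_1,y_2)}\le Z^{1+o(1)}\qquad(|v|<Z/10).
$$
By Cauchy's estimates, $\beta$ is affine. The identity $u=\beta(f)$ holds on an open subset of $\mathbb C^2$, and hence everywhere. ∎

**Lemma 3.** Let $a=0$ and $M\ge8$. For every image outside a proper algebraic set $\mathcal Z$, we have $x[m,m]\ne0$, and $f-\lambda$ is an irreducible Laurent polynomial for every $\lambda\in\mathbb C$.

*Proof.* Allow complex pixels and write $f(z)=\frac12(X(z)+X(z^{-1}))$ on $(\mathbb C^*)^2$, where $X(z)=\sum x[n]z^n$. We claim that the following hold outside a proper algebraic set.

(i) The Newton polygon of $f$ is the hexagon with vertices $\pm(m,0),\pm(m,m),\pm(0,m)$, and each edge polynomial has simple roots.

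(ii) Every critical point of $f$ is nondegenerate.

(iii) Two critical points with the same value are equal or inverse to each other.

For (i), each edge polynomial is either a general polynomial of degree $m$ or a binomial. For (ii) and (iii), polynomials of total degree $7\le m$ can take arbitrary 1-jets at four distinct points, or arbitrary 2-jets at two. Consequently the 2-jet of $f$ is arbitrary at a point $z\ne z^{-1}$. At the four points with $z=z^{-1}$, the gradient vanishes, while the value and the Hessian are arbitrary. The 1-jets at $z$ and at $z'\notin\{z,z^{-1}\}$ can be prescribed independently, subject to this vanishing.

Failure of (ii) at a point $z\neq z^{-1}$ thus has codimension $3$, and $z$ has two parameters. At each of the four remaining points it has codimension $1$. Failure of (iii) at a pair containing $i$ points that are not self-inverse has codimension $2i+1$, and the pair has $2i$ parameters. This proves the claim.

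Suppose now that $f-\lambda=G_1G_2$, with neither factor a monomial. Common zeros of $G_1$ and $G_2$ are critical points with value $\lambda$. By (ii) and (iii), there are at most two of them, and they are transversal intersections.

We use Bernstein's theorem [16]: if no pair of corresponding face polynomials has a common zero in $(\mathbb C^*)^2$, then the number of common zeros there, with multiplicity, equals the mixed area $|\Delta_1+\Delta_2|-|\Delta_1|-|\Delta_2|$ of the Newton polygons. Its hypothesis holds by (i). So the mixed area is at most $2$.

The hexagon $\Delta_1+\Delta_2$ has edges of lattice length $m$ in three directions, any two of which have determinant $\pm1$. One of the two polygons contains segments of length at least $m/2$ in two of these directions. The other contains a segment of length at least $1$ in one of the three. By monotonicity, the mixed area is at least $m/2>2$. This is a contradiction. ∎

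### B. Proof of lemmas for Algorithm 2

**Lemma 4.** Let $a=0$ and let all pixels lie in $[1,255]$. Suppose that $g\in V$ satisfies $g(0)=\|g\|_\infty=1$, and that (5) holds for all $s,t$, with $\Sigma=\{1\}$ and $\kappa>0$. Then $\|g-F\|_\infty\le C\kappa$, where $C$ is independent of $M$ and $x$.

*Proof.* Otherwise there are examples, of sizes $M_n$, with $U_n=\|g_n-F_n\|_\infty$ and $\kappa_n/U_n\to0$. Since $U_n\le2$, also $\kappa_n\to0$. Put $u_n=(g_n-F_n)/U_n$. By (5),
$$
F_n(t)=F_n(s)+\kappa_n\ \Longrightarrow\ u_n(s)\le u_n(t)+2\kappa_n/U_n. \tag{7}
$$

Rescale $t\mapsto t/(M_n-1)$, so that all spectra lie in $[0,1]^2\cup[-1,0]^2$. Pass to a subsequence along which $M_n$ is constant or tends to infinity. By Bernstein's inequality, we may assume that $F_n\to F_\infty$ and $u_n\to u_\infty$ locally uniformly.

Here $F_\infty=\int\cos(\xi\cdot t)\,dX$, where $X$ is a weak limit of the normalized pixel measures. If $M_n$ is constant, $X$ has atoms at $(1,0)$ and $(0,1)$. Otherwise it has a density between $1/255$ and $255$ on $[0,1]^2$.

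Suppose that $F_\infty(s)=F_\infty(t)$ and $\nabla F_\infty(t)\ne0$. There are points $t_n^\pm\to t$ with $F_n(t_n^\pm)=F_n(s)\pm\kappa_n$. Then (7) gives $u_\infty(s)=u_\infty(t)$. Hence $\{F_\infty,u_\infty\}=0$, and Lemma 2 gives $u_\infty=c_0+c_1F_\infty$.

Put $v_n=u_n-c_0-c_1F_n$, which tends to zero locally uniformly. We claim that $\|v_n\|_\infty\to0$. For constant $M_n$ this follows from periodicity, so let $M_n\to\infty$.

First, $F_\infty$ takes a negative value. Indeed, a nonnegative function with a bounded Fourier transform is integrable, so its transform is continuous. The transform of $F_\infty$ jumps across the outer sides of the square. Since $F_\infty(0)=1$, the range of $F_\infty$ contains $0$ in its interior.

Let $|v_n|$ attain its maximum at $s_n$. Along a subsequence, the translates $F_n(s_n+\cdot)$ and $v_n(s_n+\cdot)$ converge locally uniformly to bandlimited functions $\tilde F$ and $\tilde v$. By Parseval's identity, the Lebesgue integral of $F_n^2$ over a rescaled period is bounded. So $\tilde F$ is square integrable and Lipschitz, and it tends to zero at infinity.

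For every sufficiently large $|s|$, the value $\tilde F(s)$ is therefore interior to the range of $F_\infty$. There are then bounded sequences $t_n^\pm$ with $F_n(t_n^\pm)=F_n(s_n+s)\pm\kappa_n$. Since $v_n(t_n^\pm)\to0$, (7) gives $\tilde v(s)=0$. By analyticity $\tilde v\equiv0$, which proves the claim.

Taking means gives $c_0=0$. Evaluating at the origin, where $u_n=0$ and $F_n=1$, gives $c_1=0$. This contradicts $\|u_n\|_\infty=1$. ∎

The remaining lemmas concern shifted images. Let $\mathcal B$ be the set of real trigonometric sums on $\mathbb R$ with frequencies in $[-1,1]$ and supremum norm at most $1$. All derivatives of such a sum are bounded by $1$.

**Lemma 5.** Let $k\in\{2,3\}$, let $\epsilon,\tau,r\in(0,\frac12]$, and put $\delta=r^{k-1/2}$. Let $f,u\in\mathcal B$ satisfy $|u(0)|=1$ and $|f(0)|\ge\tau$. Assume that all frequencies of $f$ have modulus at least $1/k+\epsilon$. Suppose that every interval on which $f$ takes values both above $\delta$ and below $-\delta$ meets an interval of length $r$ on which $|u|\le\delta$. Then $r\ge(\epsilon\tau)^C$.

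*Proof.* We construct an approximate $k$th root of $|u|$ that has the sign of $f$ and has spectrum inside the gap of $f$. Put
$$
\ell=\lceil1+13\log(1/r)\rceil,\quad R=\frac{8\pi\ell}{\epsilon},\quad D=\Big\lceil\frac{(1+\epsilon/4)R}{2\pi k}\Big\rceil,\quad \eta=3\delta\Big(\frac{2R}r\Big)^{k-1}.
$$
Since $R\le C\epsilon^{-1}\log(1/r)$, it suffices to prove $r\ge(\tau/R)^C$. Since $\eta\le12R^2\sqrt r$, we may assume that $\eta\le\frac12$ and $\delta<\tau/2$.

*Step 1: a periodic minorant with real zeros.* Let
$$
\chi(t)=\Big(\frac{\sin(\pi t/R)}{\pi t/R}\Big)^{2\ell},\qquad u_1(t)=\sum_{n\in\mathbb Z}(\chi u)(t+nR).
$$
The spectrum of $\chi$ lies in $[-\epsilon/4,\epsilon/4]$. So $u_1$ is an $R$-periodic trigonometric polynomial of degree at most $kD$, and $|u_1(0)|=1$.

We have $\sum_n\chi(t+nR)\le1$, and the terms with $|t+nR|\ge R/4$ sum to at most $0.82^{\ell-1}\le\delta$. Thus $|u_1|\le1$ everywhere, $|u_1|\le|u|+\delta$ on $[-3R/4,3R/4]$, and $|u_1|\le\delta$ on $[R/4,3R/4]$.

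Factor $u_1$ into a trigonometric polynomial with only real zeros, of degree $d_0$ say, and $kD-d_0$ strictly positive factors of degree at most one. From each positive factor, subtract the largest multiple of $1-\cos(2\pi t/R)$ that leaves it nonnegative. The resulting product has the form
$$
v(t)=c\prod_{i=1}^{2kD}\sin\frac{\pi(t-z_i)}R,\qquad z_i\in\mathbb R,
$$
and satisfies $|v|\le|u_1|$ and $|v(0)|=1$.

*Step 2: each sign change uses $k$ zeros.* Let
$$
G=\{t\in[-R/2,R/2):|v(t)|\ge\eta,\ |f(t)|>\delta\},
$$
and let $\varsigma=\operatorname{sgn}f$ on $G$. Extend $G$ and $\varsigma$ periodically.

Let $s<t$ be points of $G$ with $\varsigma(s)\ne\varsigma(t)$. Then $(s,t)$ contains an interval $J$ of length $r$ on which $|v|\le2\delta<\eta$. Within one period this follows from the hypothesis. Across periods it follows from the bound on $[R/4,3R/4]$.

Suppose that $v$ has at most $k-1$ zeros in $(s,t)$, counted with multiplicity. Divide $v$ by their sine factors. The modulus of the quotient is log-concave on $[s,t]$ and is at least $\eta$ at both ends, so it is at least $\eta$ throughout. Some point of $J$ is at distance at least $r/4$ from these zeros modulo $R$. At that point $|v|\ge\eta(r/2R)^{k-1}=3\delta$, which is impossible. So $(s,t)$ contains at least $k$ zeros of $v$.

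*Step 3: the root.* Let $n(t)$ be a counting function for the zeros of $v$. For $t\in G$, let $\mu_0(t)$ be the least integer that is at least $n(t)/k$ and satisfies $(-1)^{\mu_0(t)}=\varsigma(t)$. By Step 2, $\mu_0$ is nondecreasing. Extend it to $\mathbb R$ by
$$
\mu(t)=\max\Big\{\lceil n(t)/k\rceil,\ \sup_{s\in G,\,s\le t}\mu_0(s)\Big\}.
$$
Then $\mu$ is nondecreasing and $\mu(t+R)=\mu(t)+2D$. The periodic function $\Psi=\mu-n/k$ takes values in $[0,2)$.

Let $p$ be an $R$-periodic trigonometric polynomial of degree $D$ whose zeros are the jumps of $\mu$, with multiplicity, and whose sign is $(-1)^\mu$. Normalize it so that $\log|p|-\frac1k\log|v|$ has mean zero. Integration by parts gives
$$
\log|p(t)|-\frac1k\log|v(t)|=\frac\pi R\int_{t-R/2}^{t+R/2}\big(\Psi(s)-\Psi(t)\big)\cot\frac{\pi(t-s)}R\,ds .
$$
If $t$ is at distance at least $\omega R$ from the zeros of $pv$, the right side has modulus at most $4\log(1/\omega)$. So for every $\omega\in(0,1)$,
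$$
\omega^4|v|^{1/k}\le|p|\le\omega^{-4}|v|^{1/k} \tag{8}
$$
outside a set of measure at most $16\omega R^2$ per period.

*Step 4: orthogonality.* The frequencies of $p$ have modulus below $1/k+\epsilon/2$. Hence $\int_{\mathbb R}fp\chi=0$. The integrand is nonnegative on $G\cap[-R/2,R/2)$.

Apply (8) with $\omega=\tau/(64R^2)$. By Bernstein's inequality, $|p|\ge\|p\|_\infty/2$ on an interval of length $1$. It follows that $\|p\|_\infty\le2\omega^{-4}\le(R/\tau)^C$. On $|t|\le\tau/4$ we have $|f|\ge\tau/2$, $|v|\ge\frac12$, and $\chi\ge\frac12$. This interval lies in $G$, and (8) holds on at least half of it. It therefore contributes at least $(\tau/R)^C$ to the integral.

Negative contributions can come from three sets. The set $|t|>R/2$ contributes at most $R\delta\|p\|_\infty$, and so does the part of $[-R/2,R/2]$ where $|f|\le\delta$. On the part where $|v|<\eta$, apply (8) with $\omega=\eta^{1/15}$. Its contribution is at most $(R+16R^2\|p\|_\infty)\eta^{1/15}$.

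Since the integral vanishes, $r^{1/30}\ge(\tau/R)^C$. ∎

**Lemma 6.** Let $f\in\mathcal B$ satisfy $|f(0)|=1$. Assume that all its frequencies have modulus at least $\frac13+\epsilon$, where $0<\epsilon\le\frac12$. Then $f$ has a zero at which $|f'|\ge\epsilon^C$.

*Proof.* Suppose that $|f'|\le r^2$ at every zero, where $r\le1/49$. We verify the hypothesis of Lemma 5 with $u=f$, $k=3$, and $\tau=\frac12$. That lemma then gives $r\ge\epsilon^C$. Note that $7r^3\le\delta$.

By symmetry, consider $s<t$ with $f(s)>\delta$ and $f(t)<-\delta$. If some zero $z\in(s,t)$ has $|f''(z)|\le10r$, Taylor's formula gives $|f|\le7r^3$ on $[z,z+r]$, as required.

Otherwise, let $z\in(s,t)$ be any zero and let $\varsigma=\operatorname{sgn}f''(z)$. Then $\varsigma f\ge-2r^3$ on $[z-r,z+r]$, and $\varsigma f(z\pm r)>0$. It follows that $f''>0$ at the first zero after $s$, and $f''<0$ at the last zero before $t$. So there are consecutive zeros $z<z'$ with $f''(z)>10r$ and $f''(z')<-10r$. Then $z'-z>20r$ and $f(z+r)>0>f(z'-r)$. This puts another zero between them, a contradiction. ∎

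**Lemma 7.** Let $\epsilon,\tau\in(0,\frac12]$. Let $F,g$ be real periodic trigonometric sums on $\mathbb R^2$ of supremum norm $1$, with frequencies $\xi\in[-1,1]^2$ satisfying $|\xi_1|\ge1/k+\epsilon$. Take $\Sigma=\{1\}$ if $k=2$, and $\Sigma=\{\pm1\}$ if $k=3$. If (5) holds whenever $|F(s)|,|F(t)|\le\tau$, then
$$
\min_\pm\|g\mp F\|_\infty\le(\epsilon\tau)^{-C}\kappa .
$$

*Proof.* Apply Lemma 6 on the horizontal line through a maximum of $|F|$. It gives a zero with slope of modulus $\vartheta\ge\epsilon^C$. Put $\tau_1=\frac12\min(\tau,\vartheta^2/4)$. On this line $F$ has a local inverse $\gamma$, with $F(\gamma(v))=v$ for $|v|\le2\tau_1$. For every $h$ with frequencies in $[-1,1]^2$, the first three derivatives of $h\circ\gamma$ are bounded by $L\|h\|_\infty$, where $L=\epsilon^{-C}$. We may assume $\kappa\le\tau_1$, since otherwise the claim is trivial.

Let $\alpha=g\circ\gamma$. Comparing $s$ with the points $\gamma(\varsigma F(s)\pm\kappa)$ in (5) gives
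$$
|\varsigma g(s)-\alpha(\varsigma F(s))|\le2L\kappa\qquad(|F(s)|\le\tau_1,\ \varsigma\in\Sigma). \tag{9}
$$

Put $u=g-\alpha(0)-\alpha'(0)F$, $U=\|u\|_\infty$, and $\beta=u\circ\gamma$. Then $\beta(0)=\beta'(0)=0$, so $|\beta(v)|\le LUv^2$. If $k=3$, then (9) also gives $|\alpha(v)+\alpha(-v)|\le2L\kappa$ for $|v|\le\tau_1$. In that case the even part of $\beta$ is at most $2L\kappa$ in modulus, and its odd part is at most $LU|v|^3$. In both cases (9) yields
$$
|u|\le LU|F|^k+4L\kappa\qquad\text{wherever }|F|\le\tau_1. \tag{10}
$$

Let $r=(\epsilon\tau)^{C_1}$ with $C_1$ large, and suppose that $U>\kappa r^{-k}$. At a maximum of $|u|$, (10) forces $|F|\ge\tau_2:=\min(\tau_1,1/(2L))$. Restrict to the horizontal line through this maximum. Within distance $r$ of any zero of $F$, (10) gives
$$
|u|/U\le5Lr^k\le r^{k-1/2}.
$$
Lemma 5 then gives $r\ge(\epsilon\tau_2)^C$, which is false for large $C_1$. Hence $U\le\kappa r^{-k}$.

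Both $F$ and $g$ have mean zero, so $|\alpha(0)|\le U$ and $\|g-\alpha'(0)F\|_\infty\le2U$. Both have norm $1$, so $\big||\alpha'(0)|-1\big|\le2U$. Therefore $\min_\pm\|g\mp F\|_\infty\le4U$. ∎
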